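\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}{Claim}
\newtheorem{rmk}{Remark}
\newtheorem*{conj}{Conjecture}

\title{On a Conjecture for Dynamic Priority Queues:\\ A Short Proof by Work Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm operates an $M/G/1$ queue and has promised its primary customers a bound on their mean waiting time. It sells its spare capacity to secondary customers, who have the same service time distribution and whose demand is linear in price and quoted delay. Sinha, Rangaraj and Hemachandra gave a finite step algorithm for the resulting pricing and scheduling problem, subject to a conjecture: if the market exceeds an explicit threshold and the promised bound lies in a certain interval $I^-$, then a finite delay dependent priority parameter earns more than strict priority for the secondary class. This statement is the main theorem of a 2018 paper of Gupta and Hemachandra.

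We prove it with one identity and one derivative, starting from Kleinrock's mean waiting time formulas. Work conservation splits the revenue into two terms, and on $I^-$ a single operating point maximizes both. The argument yields the optimal solution and its uniqueness, and the same identity gives the other cases of the algorithm.
\end{abstract}

\section{Introduction}

A service-provider with spare capacity can earn revenue by admitting a new class of customers. The newcomers pay more if they wait less, but serving them early delays the existing customers, whose Quality of Service (QoS) is fixed by contract. Price, admission rate and scheduling rule must therefore be chosen together.

Sinha, Rangaraj and Hemachandra \cite{SRH} studied this choice for an $M/G/1$ queue with linear demand, under delay dependent priority with a parameter $\beta\in[0,\infty]$. They solved one optimization problem for finite $\beta$ and another for $\beta=\infty$, and compared the two optimal values. On one interval $I^-$ of primary service levels the outcome of the comparison was left as a conjecture. Gupta and Hemachandra \cite{GH} took it up by studying how the two optimal values vary with the service level.

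We keep the service level fixed and treat all $\beta$ at once. For given arrival rates the total delay does not depend on the schedule. Hence, up to a constant factor,
\[
\text{revenue}\;=\;F(\text{secondary arrival rate})\;+\;\text{positive constant}\times\text{primary mean waiting time},
\]
where $F$ is an explicit concave function. The contract caps the primary waiting time, and thereby also the secondary arrival rate. For service levels in $I^-$, the function $F$ is still increasing at that rate cap. Strict priority for the primary class reaches both caps simultaneously, and no other $\beta$ does. This is the whole proof, and Section~\ref{sec:proof} gives the details.

\subsection{Related literature}

The closest work is \cite{GH}. Its argument compares the roots of two cubics through six cases, deduces an inclusion between ranges of service levels, and uses Lagrange multipliers to show that both optimal values are concave. It ends by examining four configurations of their graphs. It also relies on the Karush--Kuhn--Tucker solutions of both problems, and on comparisons of their values near the left end of $I^-$ and on the adjacent interval, all taken from \cite{SRH} and an accompanying technical report. The proof below uses none of these steps. The model, the thresholds and the formulas for the optimal operating points are due to \cite{SRH}, whose results we quote as they are reported in \cite{GH}.

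Our tools are classical. Delay dependent priority and the conservation law are both due to Kleinrock \cite{K64,K65}. Optimizing over waiting times in place of policy parameters is the achievable region method of Coffman and Mitrani \cite{CM} and Federgruen and Groenevelt \cite{FG}. See Af\`eche \cite{A} for its use in pricing, and Hassin, Puerto and Fern\'andez \cite{HPF} for related optimization under waiting time restrictions. Gupta, Hemachandra and Venkateswaran \cite{GHV} apply achievable region ideas to the present model, using complete families of policies to simplify the problem and to extend optimality to a wider class of schedules. Our contribution is the observation that substituting the conservation law into the objective reduces the conjecture to a termwise inequality.

\section{System Description}\label{sec:model}

Primary and secondary customers arrive in independent Poisson streams of rates $\lambda_p$ and $\lambda_s$ at a single non-preemptive server. Service times are i.i.d.\ with mean $1/\mu$ and variance $\sigma^2<\infty$. The rate $\lambda_p\in(0,\mu)$ is given. Throughout,
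\[
\lambda=\lambda_p+\lambda_s,\qquad \phi_0=\mu-\lambda_p,\qquad \psi=\frac{1+\sigma^2\mu^2}{2}.
\]
Both mean waiting times are finite only if $\lambda_s<\phi_0$, so we always take $0\le\lambda_s<\phi_0$.

Under delay dependent priority, a waiting primary customer gains priority at rate $1$ and a secondary customer at rate $\beta$. The values $\beta=0$ and $\beta=\infty$ mean strict priority for the primary and the secondary class respectively. The only outside result that we use is the standard formula for the stationary mean waiting times (\cite{K64}; \cite[Chapter 3]{K76}). For two classes it reads
\begin{equation}\label{eq:K}
W_p(\lambda_s,\beta)=\frac{\psi\lambda\,(1+\lambda_s\delta)}{\mu(\mu-\lambda)},\qquad
W_s(\lambda_s,\beta)=\frac{\psi\lambda\,(1-\lambda_p\delta)}{\mu(\mu-\lambda)},\qquad
\delta=\begin{cases}
-\dfrac{1-\beta}{\phi_0+\lambda_p\beta}, & 0\le\beta\le1,\\[3mm]
\dfrac{1-1/\beta}{\mu-\lambda_s+\lambda_s/\beta}, & 1\le\beta\le\infty.
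\end{cases}
\end{equation}
As $\beta$ runs from $0$ to $\infty$, $\delta$ increases continuously and strictly from $-1/\phi_0$ to $1/(\mu-\lambda_s)$. So for $\lambda_s>0$, $W_p$ is continuous and strictly increasing in $\beta$, with extreme values
\begin{equation}\label{eq:ends}
W_p(\lambda_s,0)=\frac{\psi\lambda}{\mu\phi_0},\qquad
W_p(\lambda_s,\infty)=\frac{\psi\lambda}{(\mu-\lambda_s)(\mu-\lambda)}.
\end{equation}
For $\lambda_s=0$ it equals $\hat S_p:=\psi\lambda_p/(\mu\phi_0)$, whatever $\beta$ is.

The firm has promised the primary class a mean waiting time of at most $S_p$. It quotes the secondary class a price $\theta\ge0$ and a waiting time bound $S_s\ge0$. Given market constants $a,b,c>0$, it solves
\[
\textbf{P0:}\qquad \max_{\lambda_s,\beta,S_s,\theta}\ \theta\lambda_s
\quad\text{subject to}\quad
W_p(\lambda_s,\beta)\le S_p,\quad W_s(\lambda_s,\beta)\le S_s,\quad \lambda_s\le a-b\theta-cS_s .
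\]
Call a pair $(\lambda_s,\beta)\in[0,\phi_0)\times[0,\infty]$ \emph{admissible} if $W_p(\lambda_s,\beta)\le S_p$. The last two constraints of P0 give
\[
\theta\lambda_s\ \le\ O(\lambda_s,\beta):=\frac1b\left(a\lambda_s-\lambda_s^2-c\lambda_sW_s(\lambda_s,\beta)\right).
\]
For $\lambda_s>0$, equality holds exactly when
\begin{equation}\label{eq:price}
S_s=W_s(\lambda_s,\beta),\qquad \theta=(a-\lambda_s-cS_s)/b,
\end{equation}
and this price is positive whenever $O(\lambda_s,\beta)>0$. Consequently, if $O$ has a unique maximizer among admissible pairs and the maximum is positive, then that pair together with \eqref{eq:price} is the unique optimal solution of P0.

Following \cite{SRH}, consider the two subproblems
\[
\textbf{P1:}\ \ \max\{O(\lambda_s,\beta): (\lambda_s,\beta)\text{ admissible},\ \beta<\infty\},\qquad
\textbf{P2:}\ \ \max\{O(\lambda_s,\infty): (\lambda_s,\infty)\text{ admissible}\},
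\]
with optimal values $O_1^*$ and $O_2^*$. By \eqref{eq:ends}, $W_p(\cdot,\infty)$ increases continuously and strictly from $\hat S_p$ to $\infty$. For $S_p>\hat S_p$, the feasible set of P2 is therefore the interval $[0,\lambda_s^{(4)}]$, where $W_p(\lambda_s^{(4)},\infty)=S_p$, and $O_2^*$ is attained. (Superscripts are numbered as in \cite{GH}.)

The conjecture concerns markets with
\begin{equation}\label{eq:market}
\frac ac>\frac{\lambda_p(2\mu-\lambda_p)}{\mu(\mu-\lambda_p)^2}\,\psi .
\end{equation}
Under this condition, as Claim~\ref{clm:F} will confirm, the cubic
\[
G(\lambda_s)=2\mu\lambda_s^3-[c\psi+\mu(a+4\phi_0)]\lambda_s^2+2\phi_0[c\psi+\mu(a+\phi_0)]\lambda_s-a\mu\phi_0^2+c\psi\lambda_p(\mu+\phi_0)
\]
has exactly one root $\lambda_s^{(1)}$ in $(0,\phi_0)$. The service level ranges of \cite{SRH,GH} are
\[
I^-=(\hat S_p,I_l),\qquad I=[I_l,I_u),\qquad\text{where}\quad I_l=W_p(\lambda_s^{(1)},0),\quad I_u=W_p(\lambda_s^{(1)},\infty).
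\]

\begin{conj}[\cite{SRH}; Theorem 3.2 of \cite{GH}]
If \eqref{eq:market} holds and $S_p\in I^-$, then $O_1^*>O_2^*$, and solving P1 solves P0.
\end{conj}

\section{A Proof of the Conjecture and the finite step algorithm}\label{sec:proof}

The terms in $\delta$ cancel when the two formulas in \eqref{eq:K} are weighted by the arrival rates and added. The result is Kleinrock's conservation law,
\[
\lambda_pW_p+\lambda_sW_s=\frac{\psi\lambda^2}{\mu(\mu-\lambda)}.
\]
Using it to eliminate $\lambda_sW_s$ from the objective, we obtain, for every $\beta\in[0,\infty]$,
\begin{equation}\label{eq:key}
\boxed{\,b\,O(\lambda_s,\beta)=F(\lambda_s)+c\lambda_pW_p(\lambda_s,\beta)\,}
\qquad\text{where}\quad
F(\lambda_s):=a\lambda_s-\lambda_s^2-\frac{c\psi\lambda^2}{\mu(\mu-\lambda)} .
\end{equation}

\begin{clm}\label{clm:F}
Under \eqref{eq:market}, $G$ has exactly one root $\lambda_s^{(1)}$ in $(0,\phi_0)$. The function $F$ is strictly increasing on $[0,\lambda_s^{(1)}]$ and strictly decreasing on $[\lambda_s^{(1)},\phi_0)$.
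\end{clm}

\begin{proof}
We have $\lambda^2/(\mu-\lambda)=\mu^2/(\phi_0-\lambda_s)-\mu-\lambda$, and expanding shows that $G(\lambda_s)=(2\mu\lambda_s-a\mu-c\psi)(\phi_0-\lambda_s)^2+c\psi\mu^2$. Hence
\begin{equation}\label{eq:der}
F'(\lambda_s)=a-2\lambda_s+\frac{c\psi}{\mu}-\frac{c\psi\mu}{(\phi_0-\lambda_s)^2}=-\frac{G(\lambda_s)}{\mu(\phi_0-\lambda_s)^2}.
\end{equation}
The middle expression decreases strictly to $-\infty$ on $[0,\phi_0)$, and \eqref{eq:market} says precisely that it is positive at $0$.
\end{proof}

\begin{thm}\label{thm:main}
Assume \eqref{eq:market}, let $S_p\in I^-$, and put $\lambda_s^{(2)}=\mu\phi_0S_p/\psi-\lambda_p$. Then $O_1^*>O_2^*$. The pair $(\lambda_s^{(2)},0)$ is the unique optimal solution of P1, and together with \eqref{eq:price} it is the unique optimal solution of P0.
\end{thm}

\begin{proof}
By \eqref{eq:ends}, $W_p(\cdot,0)$ is strictly increasing and $W_p(\lambda_s^{(2)},0)=S_p$. So $S_p\in I^-$ means that $0<\lambda_s^{(2)}<\lambda_s^{(1)}$.

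Let $(\lambda_s,\beta)$ be admissible, with $\beta$ finite or infinite. Then $W_p(\lambda_s,0)\le W_p(\lambda_s,\beta)\le S_p$, so $\lambda_s\le\lambda_s^{(2)}$. By \eqref{eq:key} and Claim~\ref{clm:F},
\begin{equation}\label{eq:main}
b\,O(\lambda_s,\beta)=F(\lambda_s)+c\lambda_pW_p(\lambda_s,\beta)\ \le\ F(\lambda_s^{(2)})+c\lambda_pS_p=b\,O(\lambda_s^{(2)},0).
\end{equation}
Equality forces $\lambda_s=\lambda_s^{(2)}$. At that rate only $\beta=0$ is admissible, because $W_p$ is strictly increasing in $\beta$.

Thus $(\lambda_s^{(2)},0)$ is strictly better than every other admissible pair. In particular it is the unique solution of P1, and it beats the solution of P2, so $O_1^*>O_2^*$. It also beats the admissible pair $(0,0)$, so its value is positive, and \eqref{eq:price} gives the unique solution of P0.
\end{proof}

This completes the proof of the conjecture. Nothing below is needed for it.

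\begin{rmk}
The last step in \cite{GH} appeals to concavity to limit the number of crossings of $O_1^*$ and $O_2^*$. Concavity alone gives no such limit. For example, $f(t)=6t-2t^2$ and $g(t)=f(t)-t(t-\frac13)(t-\frac23)$ are increasing and concave on $[0,1]$ and agree at $0$. Here $g<f$ just to the right of $0$ and at $1$, yet $g>f$ on $(\frac13,\frac23)$. Inequality \eqref{eq:main} holds for each $S_p\in I^-$ separately, so the question of crossings does not arise.
\end{rmk}

\subsection{Validity of the algorithm}

The remaining cases of the algorithm were settled in \cite{SRH}. They also follow quickly from \eqref{eq:key}. On $[0,\mu)$ define
\[
\tilde F(\lambda_s)=a\lambda_s-\lambda_s^2-\frac{c\psi\lambda_s\lambda}{\mu(\mu-\lambda_s)},
\qquad\text{so that}\qquad
\tilde F'(\lambda_s)=a-2\lambda_s+\frac{c\psi}{\mu}-\frac{c\psi(\mu+\lambda_p)}{(\mu-\lambda_s)^2}.
\]
For $0<\lambda_s<\phi_0$, equations \eqref{eq:K} and \eqref{eq:key} give
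\begin{equation}\label{eq:inf}
b\,O(\lambda_s,\beta)\le b\,O(\lambda_s,\infty)=\tilde F(\lambda_s),\quad\text{with equality only for }\beta=\infty .
\end{equation}
The derivative $\tilde F'$ decreases strictly from $a-c\psi\lambda_p/\mu^2$ to $-\infty$. If $a/c\le\psi\lambda_p/\mu^2$, then $O<0$ whenever $\lambda_s>0$. If $S_p\le\hat S_p$, no admissible pair has $\lambda_s>0$. In both cases P0 has no feasible point with $\lambda_s>0$. Otherwise $\tilde F$ has a unique maximizer $\lambda_s^{(3)}\in(0,\mu)$, and the cases outside Theorem~\ref{thm:main} are as follows.

\begin{thm}\label{thm:rest}
Let $S_p>\hat S_p$ and $a/c>\psi\lambda_p/\mu^2$. In each case below, the stated pair together with \eqref{eq:price} is the unique optimal solution of P0.
\begin{enumerate}
\item[(i)] If \eqref{eq:market} holds and $S_p\in I$, the pair is $(\lambda_s^{(1)},\beta^*)$, where $\beta^*<\infty$ is the unique solution of $W_p(\lambda_s^{(1)},\beta^*)=S_p$.
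\item[(ii)] If \eqref{eq:market} fails, or if it holds and $S_p\ge I_u$, the pair is $(\min\{\lambda_s^{(3)},\lambda_s^{(4)}\},\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to show that the stated pair is the unique admissible maximizer of $O$, since its value then exceeds $O(0,0)=0$.

(i) The function $W_p(\lambda_s^{(1)},\cdot)$ maps $[0,\infty)$ bijectively onto $I$, so $\beta^*$ is well defined. By Claim~\ref{clm:F}, the two terms of \eqref{eq:key} are at most $F(\lambda_s^{(1)})$ and $c\lambda_pS_p$ on admissible pairs. Both bounds are attained at $(\lambda_s^{(1)},\beta^*)$ and at no other pair.

(ii) If \eqref{eq:market} fails, then $F'(0)\le0$. If it holds and $S_p\ge I_u$, then $\lambda_s^{(4)}\ge\lambda_s^{(1)}$. Either way \eqref{eq:der} shows that $F$ is strictly decreasing on $[\lambda_s^{(4)},\phi_0)$. By \eqref{eq:key}, every admissible pair with $\lambda_s>\lambda_s^{(4)}$ is then strictly worse than $(\lambda_s^{(4)},\infty)$. For $\lambda_s\le\lambda_s^{(4)}$ the choice $\beta=\infty$ is admissible, so by \eqref{eq:inf} it remains to maximize $\tilde F$ on $[0,\lambda_s^{(4)}]$. The unique maximizer is $\min\{\lambda_s^{(3)},\lambda_s^{(4)}\}>0$.
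\end{proof}

The operating points in Theorems~\ref{thm:main} and~\ref{thm:rest} are those returned by the finite step algorithm of \cite{SRH}, which is reproduced as Algorithm~1 in \cite{GH}.

\section{Strategic interaction of service-provider and user-set}

For completeness we recall the consequence drawn in \cite{GH}. In their game, the service-provider responds to $\lambda_s$ by maximizing $\theta\lambda_s$ over $(\theta,S_s,\beta)$ under the constraints of P0. The user-set responds by maximizing $\lambda_s$ subject to $\lambda_s\le a-b\theta-cS_s$.

Under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:rest}, the solution of P0 is a revenue maximal Nash equilibrium. The provider cannot improve on it, because each of its deviations is feasible for P0. The user-set cannot improve on it, because \eqref{eq:price} makes the demand constraint tight. Finally, every equilibrium is feasible for P0, so none earns more.

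\section{Discussion}

Identity \eqref{eq:key} explains the thresholds of the model. The root $\lambda_s^{(1)}$ maximizes $F$, and $I^-$ is the range in which the primary contract allows some secondary traffic, but less than $\lambda_s^{(1)}$. In this range the firm does best by spending the whole primary delay allowance on additional admissions. On $I$ the rate $\lambda_s^{(1)}$ has been reached, and any further allowance goes to faster secondary service. The optimal revenue then grows with slope $c\lambda_p/b$, the constant that appears in \cite{GH} as a Lagrange multiplier.

\end{document}
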